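Claude

*Autonomous unpublished manuscript*

*Research Article*

# Pest Control by Catastrophes in a Random Environment: Explicit Solution under Reversibility and Undecidability without It

We study the average-cost control, by total catastrophes, of an immigration-emigration process in a finite Markovian environment. The damage is eventually affine in the population size, with a slope that may have either sign but is positive on average. If the environment, including its moves at migration epochs, is reversible, then the optimality equation has a solution which, for large populations, is an affine term plus finitely many geometric terms. For rational data, this solution and the minimum cost can be computed exactly. Without reversibility, no algorithm can decide whether the minimum cost exceeds a given rational number, even for the simple symmetrical process with linear damage.

## 1. Introduction

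The central tool for minimizing the long-run average cost of a Markov decision process is the optimality equation. General conditions under which it has a solution are given by Puterman [1] and Sennott [2], and Bather [3] showed when an unbounded solution identifies an optimal stationary policy. On a denumerable state space, these results do not say whether the solution can be written down.

The control of pests by total catastrophes supplies several examples in which it can. Kyriakidis and Abakuks [4] solved the equation for an immigration-birth process. Kyriakidis [5] solved it for the simple symmetrical immigration-emigration process, and found that above a critical size the solution consists of linear and geometric terms. For unequal migration rates, he obtained the solution when the control is sufficiently cheap. The optimality of control-limit policies under monotone damage was proved by Economou [6] for compound immigration and by Kyriakidis [7] for immigration and emigration.

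We ask how far the explicit solvability found in [5] extends. We let the damage and the migration depend on a finite random environment, and we allow the species to be useful in some phases of the environment, provided that it is harmful on average. Monotonicity is then lost. There may be phases in which the two extreme actions become almost equally good as the population grows, so that infinitely many decisions depend on exponentially small terms.

Related difficulties are known for other controlled random walks. The optimal termination probability of a one-counter Markov decision process [8] can be approximated [9]. However, Piribauer and Baier [10] showed that comparing it with a rational number is at least as hard as the Positivity problem for linear recurrences. For the solvency games of Berger et al. [11], Guilmant et al. [12] showed that optimal policies need not be eventually periodic, although period at most two suffices when the gains lie between $-2$ and $1$. Gamarnik [13] proved undecidability results for uncontrolled walks with several unbounded coordinates. In our model, there is one unbounded coordinate, and the controller has no influence on the migration or on the environment.

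There are two main results. Both assume that the damage is eventually affine in the population size, with positive mean slope.

(i) If the environment is reversible in the sense of (2.3), then the optimality equation has a solution that is eventually the sum of an affine term and finitely many geometric terms. Some optimal policy eventually has period at most two in the population size. For rational data, the minimum average cost is an algebraic number that can be computed exactly. The number of phases is arbitrary, and the migration rates need not be equal (Proposition 4.2).

(ii) Without reversibility, it is undecidable whether the minimum average cost exceeds a given rational number. It is also undecidable whether an eventually periodic optimal policy exists. This holds for the population process of [5] itself, with a fixed number of phases. The environment changes at the migration epochs, affects only the damage per individual, and may be arbitrarily close to an independent sequence (Proposition 6.2).

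The proof of (i) combines logarithmic convexity of an energy with a gradient inequality of Łojasiewicz type, used as in the convergence theory of descent methods (see, e.g., [14]). That symmetry forces period two is familiar from the theorem of Goles and Olivos [15] on threshold networks. The proof of (ii) uses the counter machines of Minsky [16] in the arithmetical form of Conway [17]. The representation of signed quantities by differences of optimal values, on top of a common offset, comes from [10] and from Balaji et al. [18]. Here the offset must also be controlled exactly, because every decision compares a relative value with the same fixed cost.

Section 2 describes the model, and Section 3 treats the optimality equation in a general environment. Result (i) is proved in Section 4, and result (ii) in Sections 5 and 6. Section 7 discusses the scope of the results.

## 2. The Model

The state is $(i,e)$, where $i\ge0$ is the population size and $e$ belongs to a finite set $E$ of phases. Let $\nu,\mu,k>0$. Let $C$ and $D\neq0$ be nonnegative $E\times E$ matrices, where $C$ has zero diagonal. When the level of control is $u\in[0,1]$, the transitions are

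$$
\begin{array}{ll}
\text{Transition}&\text{Rate}\\
(i,e)\to(i+1,f)&\nu D(e,f),\\
(i,e)\to((i-1)^+,f)&\mu D(e,f),\\
(i,e)\to(i,f)&C(e,f),\\
(i,e)\to(0,e)&u.
\end{array}\tag{2.1}
$$

We denote the generator by $\mathcal G_u$ and the state at time $t$ by $(X_t,Y_t)$. Functions of the phase are column vectors, and inequalities and positive parts are taken coordinatewise. Put

$$
A=\operatorname{diag}\bigl(C\mathbf 1+(\nu+\mu)D\mathbf 1\bigr)-C,\qquad Q=(\nu+\mu)D-A .
$$

Whatever the control, $Y_t$ is a Markov chain with generator $Q$. We assume that it is irreducible, with equilibrium distribution $\pi$. Cost is incurred at rate $c_i(e)+ku$, where, for some vectors $d,d'$ and some integer $i_0$,

$$
c_i=i\,d+d'\quad(i\ge i_0),\qquad \pi d>0. \tag{2.2}
$$

The model of [5] has one phase, $D=1$, $\mu=\nu$, and $c_i=i$.

The environment is called *reversible* if

$$
\pi_eC(e,f)=\pi_fC(f,e),\qquad \pi_eD(e,f)=\pi_fD(f,e)\qquad(e,f\in E). \tag{2.3}
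$$

For example, (2.3) holds when $D$ is diagonal and the phase is a temperature or price level that moves as a finite birth-death process.

A policy is a predictable process with values in $[0,1]$. It is stationary if it is given by a function $u(i,e)$ of the current state. Its average cost is the upper limit, as $t\to\infty$, of the expected cost in $[0,t]$ divided by $t$. Let $g^*$ be the infimum of the average cost over all policies. We will see that $g^*$ does not depend on the initial state. The letter $K$ denotes positive constants that may change from line to line.

## 3. Verification of Optimality

The optimality equation is

$$
g=\min_{0\le u\le1}\{c_i(e)+ku+\mathcal G_uh(i,e)\}. \tag{3.1}
$$

For a sequence of vectors $H_i$ with $H_0=0$, put $g(H)=\pi(c_0+\nu DH_1)$, $R_0=0$, and

$$
R_i=c_i-c_0+\nu D(H_{i+1}-H_1)+\mu DH_{i-1}-AH_i-(H_i-k\mathbf 1)^+,\quad i\ge1. \tag{3.2}
$$

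Since $Q$ is irreducible, there is a vector $h_0$ with $Qh_0=g(H)\mathbf 1-c_0-\nu DH_1$. For $h(i,\cdot)=h_0+H_i$, substitution gives

$$
\begin{gathered}
c_i(e)+ku+\mathcal G_uh(i,e)=g(H)+R_i(e)+\Delta(i,e,u),\\
\Delta(i,e,u)=(H_i(e)-k)^+-u\,(H_i(e)-k)\ge0 .
\end{gathered}
$$

The term $\Delta$ vanishes under the policy $u_H$ that takes $u=1$ when $H_i(e)>k$ and $u=0$ otherwise. Hence $R\equiv0$ implies (3.1). Conversely, if $h$ solves (3.1), then $H_i=h(i,\cdot)-h(0,\cdot)$ has $R\equiv0$.

The jump rates are bounded, so $\mathbb EX_t=O(t)$. If $H_i=O(i)$ and $R$ is bounded, Dynkin's formula shows that the expected cost in $[0,t]$ under any policy is

$$
g(H)\,t+\mathbb E\int_0^tR_{X_s}(Y_s)\,ds+\Delta_t+h(X_0,Y_0)-\mathbb Eh(X_t,Y_t), \tag{3.3}
$$

where $\Delta_t$ is the expected integral of $\Delta$ over $[0,t]$.

We first determine the slope of the solution. For a nonempty set $U\subseteq E$, let $I_U$ be the diagonal matrix of its indicator function. The matrix $I_U-Q$ has a positive inverse, namely the Green matrix of the phase process killed at rate one on $U$.

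Put $\sigma^U=(I_U-Q)^{-1}d$. Since $\pi I_U\sigma^U=\pi d>0$, the set $U'=\{e:\sigma^U_e>0\}$ is nonempty. Moreover, $(I_{U'}-Q)\sigma^U\ge d$, so $\sigma^{U'}\le\sigma^U$. If this step is repeated, the vectors decrease and take finitely many values. We therefore reach a vector $\sigma$ such that

$$
d+Q\sigma=\sigma^+,\qquad E_+:=\{e:\sigma_e>0\}\ne\emptyset . \tag{3.4}
$$

Write $I_+=I_{E_+}$ and $\omega=(I_+-Q)^{-1}\mathbf 1>0$.

**Lemma 3.1.** *If $R\equiv0$ and $H_i-i\sigma$ is bounded, then $g^*=g(H)$, and $u_H$ is optimal from every initial state.*

*Proof.* Let $V(i,e)=i\omega_e$. On $E_+$ we have $\Delta\ge(1-u)(i\sigma_e-K)$. Hence

$$
\mathcal G_uV=-i+i\omega_e(1_{E_+}(e)-u)+O(1)\le-i+K(1+\Delta). \tag{3.5}
$$

Under $u_H$, this shows that $\mathbb EV(X_t,Y_t)$ is bounded. By (3.3), the average cost of $u_H$ is $g(H)$.

Consider any other policy. If $\liminf\mathbb EX_t/t=0$, then (3.3) shows that its average cost is at least $g(H)$. Otherwise $\int_0^t\mathbb EX_s\,ds$ grows at least quadratically, and by (3.5) so does $\Delta_t$. The average cost is then infinite. □

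**Lemma 3.2.** *There exists a sequence $H$ such that $R\equiv0$ and $H_i-i\sigma$ is bounded.*

*Proof.* We use the vanishing discount method [2]. Let $\ell(i,e)=i\sigma_e$. By (3.4),

$$
\tilde c(i,e,u):=c_i(e)+ku+\mathcal G_u\ell(i,e)=i(\sigma_e^+-u\sigma_e)+O(1).
$$

Thus $\tilde c$ is bounded below, and it is bounded under the policy $u^0=1_{E_+}$. By uniformization and the contraction principle, for every $\alpha>0$ the equation $\alpha V_\alpha=\min_u\{\tilde c+\mathcal G_uV_\alpha\}$ has a bounded solution with $|\alpha V_\alpha|\le K$. Put $W=V_\alpha-\inf V_\alpha$. All bounds below are independent of $\alpha$.

At a state $x$, let $u\in\{0,1\}$ attain the minimum, and let $q_u(x,y)$ denote the rates (2.1). Then

$$
\tilde c(x,u)+\sum_yq_u(x,y)W(y)\le K(1+W(x)). \tag{3.6}
$$

A bound on $W$ therefore passes along every uncontrolled transition. Starting from a state at which $W\le1$, we reach in at most $|E|$ such transitions a state $(i,e)$ with $e\in E_+$. If $u=1$ there, then (3.6) bounds $W(0,e)$. If $u=0$, it bounds $i\sigma_e$, and size zero can be reached in a bounded number of further transitions, by choosing emigration at each migration epoch. In both cases, $W(x_\alpha)\le K$ at some state $x_\alpha$ of size zero.

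Under $u^0$, the probability of hitting $x_\alpha$ within unit time is bounded below, uniformly in the initial state. Indeed, the phase can move to $E_+$, a catastrophe can occur, and the phase can then move while the size remains zero. The expected hitting time is therefore bounded. Since $\mathcal G_{u^0}W\ge-K$, Dynkin's formula gives $W\le K$ everywhere.

Along a sequence $\alpha\to0$, the functions $W$ converge pointwise to a bounded function $\tilde h$, and $\alpha\inf V_\alpha$ converges. Then $h=\tilde h+\ell$ solves (3.1). □

Call a map $\psi:\mathbb R^E\to\mathbb R^E$ *admissible* if each coordinate $\psi(x)_e$ is one of the three functions $x_e$, $0$, $x_e^+$, and is $x_e$ for $e\in E_+$. Admissible maps are positively homogeneous. Given such a map and a vector $v$, there is an admissible map $\psi'$ such that

$$
\psi(v+x)=\psi(v)+\psi'(x)\quad\text{for all sufficiently small }x. \tag{3.7}
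$$

**Lemma 3.3.** *Let $H$ be as in Lemma 3.2. There exist a vector $\tau$, a positive number $t<\min\{1,\sqrt{\mu/\nu}\}$, and an admissible map $\psi$ such that $w_i=H_i-i\sigma-\tau$ is $O(t^i)$ and, for large $i$,*

$$
Aw_i+\psi(w_i)=\nu Dw_{i+1}+\mu Dw_{i-1}. \tag{3.8}
$$

*Proof.* Let $\psi^\sigma(x)_e$ be $x_e$, $0$, or $x_e^+$ according as $\sigma_e$ is positive, negative, or zero. The sequence $x_i=H_i-i\sigma-k\mathbf 1$ is bounded. Hence $(H_i-k\mathbf 1)^+=i\sigma^++\psi^\sigma(x_i)$ for large $i$, and $R_i=0$ becomes

$$
Ax_i+\psi^\sigma(x_i)-\nu Dx_{i+1}-\mu Dx_{i-1}=b
$$

for a constant vector $b$. The iteration that led to (3.4), restricted to sets $U$ with $E_+\subseteq U\subseteq\{\sigma\ge0\}$, gives a vector $x$ with $\psi^\sigma(x)-Qx=b$. Put $\tau=x+k\mathbf 1$. Then $w_i=x_i-x$ satisfies, for all $i$ greater than some $n$,

$$
\mathcal Lw_i:=(A+U_i)w_i-\nu Dw_{i+1}-\mu Dw_{i-1}=0,
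$$

where the $U_i$ are diagonal matrices with $U_i\ge I_+$. For $s>0$,

$$
\mathcal L(s^i\omega)\ge s^i\bigl[\mathbf 1+(\nu+\mu-\nu s-\mu/s)D\omega\bigr].
$$

This is positive for $s$ near $1$ and for $s$ near $\sqrt{\mu/\nu}$. Choose $t$ slightly below the smaller of these two numbers, $t'$ slightly above $1$, and $K$ with $|w_n|\le Kt^n\omega$.

For $\delta>0$, the sequence $z_i=\pm w_i-Kt^i\omega-\delta (t')^i\omega$ is nonpositive at $i=n$ and for large $i$, and $\mathcal Lz<0$. If $z_i(e)/\omega_e$ had a positive maximum $m$ over $i\ge n$, then $\mathcal Lz\ge m\mathcal L\omega>0$ at the maximizing point, a contradiction. Letting $\delta\to0$ gives $|w_i|\le Kt^i\omega$. Equation (3.8) now follows from (3.7). □

## 4. The Optimal Policy in a Reversible Environment

Assume (2.3). Then $A$ and $S=\sqrt{\nu\mu}\,D$ are self-adjoint for the inner product $\langle x,y\rangle=\sum_e\pi_ex_ey_e$. By Lemma 3.3, the sequence $x_i=(\nu/\mu)^{i/2}w_i$ decays geometrically and satisfies

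$$
Ax_i+\psi_i(x_i)=S(x_{i-1}+x_{i+1})\quad\text{for all large }i, \tag{4.1}
$$

with $\psi_i=\psi$. We will remove geometric terms from $x_i$ one at a time. For this purpose, we allow in (4.1) any admissible maps with $\psi_{i+2}=\psi_i$.

We need a positivity property. Let $\kappa=1/\max_e\omega_e$. Apply the inequality $2|ab|\le a^2\omega_f/\omega_e+b^2\omega_e/\omega_f$ to every term involving $C(e,f)$ or $S(e,f)$, and use (2.3) and $(A+I_+-2S)\omega\ge\mathbf 1$. For every square-summable sequence of vectors, we obtain

$$
\sum_{j\ge0}\bigl[\langle y_j,(A+I_+)y_j\rangle-2\langle y_j,Sy_{j+1}\rangle\bigr]\ge\kappa\sum_{j\ge0}\|y_j\|^2. \tag{4.2}
$$

For sets $U,U'\supseteq E_+$, consider the self-adjoint matrix

$$
\Gamma_{U,U'}(\beta)=\begin{pmatrix}A+I_U&-\beta S\\-\beta S&A+I_{U'}\end{pmatrix}.
$$

Its determinant is a polynomial in $\beta$ which, by (4.2), does not vanish at $\beta=0$. Hence there is only a finite set $\Lambda$ of numbers $\lambda\in(0,1)$ for which some $\Gamma_{U,U'}(\lambda+1/\lambda)$ is singular.

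**Lemma 4.1.** *Let $x_i=O(t^i)$, $t<1$, satisfy (4.1), and suppose that $x_i$ is not eventually zero. Then*

$$
x_i=\lambda^iv_i+x_i',
$$

*where $\lambda\in\Lambda$, $\lambda\le t$, $v_{i+2}=v_i$, and $x_i'=O((t')^i)$ for some $t'<\lambda$. The sequence $x'$ satisfies an equation of the form (4.1). If $S$ is positive semidefinite and $\psi_i$ does not depend on $i$, then neither $v_i$ nor the maps in the new equation depend on $i$.*

*Proof.* Throughout, $n$ is large. On square-summable sequences $\mathbf y=(y_0,y_1,\dots)$, define

$$
\mathcal E_n(\mathbf y)=\sum_{j\ge0}\Bigl[\tfrac12\langle y_j,Ay_j\rangle+\tfrac12\|\psi_{n+j}(y_j)\|^2-\langle y_j,Sy_{j+1}\rangle\Bigr].
$$

This functional is differentiable and positively homogeneous of degree two, and $\mathcal E_{n+2}=\mathcal E_n$. It equals half of the form in (4.2) plus a convex functional. Therefore

$$
\mathcal E_n(\mathbf y')-\mathcal E_n(\mathbf y)-\langle\nabla\mathcal E_n(\mathbf y),\mathbf y'-\mathbf y\rangle\ge\tfrac\kappa2\|\mathbf y'-\mathbf y\|^2. \tag{4.3}
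$$

Let $\mathbf x_n=(x_n,x_{n+1},\dots)$. Equation (4.1) says that $\nabla\mathcal E_n(\mathbf x_n)=(Sx_{n-1},0,0,\dots)$. By Euler's identity,

$$
a_n:=\langle Sx_{n-1},x_n\rangle=2\mathcal E_n(\mathbf x_n)\ge\kappa\|\mathbf x_n\|^2>0 .
$$

Apply (4.3) to $\mathcal E_{n+1}=\mathcal E_{n-1}$, with $\mathbf y=\mathbf x_{n+1}$ and $\mathbf y'=s\mathbf x_{n-1}$. Since $\langle Sx_n,x_{n-1}\rangle=a_n$, we get

$$
s^2a_{n-1}-2sa_n+a_{n+1}\ge\kappa\|\mathbf x_{n+1}-s\mathbf x_{n-1}\|^2,\qquad s\ge0. \tag{4.4}
$$

The choice $s=a_n/a_{n-1}$ shows that $a_{n+1}/a_n$ is nondecreasing. Since $a_n=O(t^{2n})$, its limit is $\lambda^2$ for some $\lambda\in(0,t]$. Put

$$
\delta_n=\lambda^2-a_{n+1}/a_n\downarrow0,\qquad \eta_n=\delta_{n-1}^2+\delta_{n-1}-\delta_n .
$$

For $s=\lambda^2$, the left-hand side of (4.4) equals $a_{n-1}\delta_{n-1}^2+a_n(\delta_{n-1}-\delta_n)$. Hence

$$
\|x_{n+1}-\lambda^2x_{n-1}\|^2+\|x_{n+2}-\lambda^2x_n\|^2\le Ka_n\eta_n. \tag{4.5}
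$$

We next show that $\delta_n$ decays geometrically. Choose $U,U'\supseteq E_+$ with $\psi_n(x_n)=I_Ux_n$ and $\psi_{n+1}(x_{n+1})=I_{U'}x_{n+1}$. Let $\Gamma=\Gamma_{U,U'}(\lambda+1/\lambda)$ and $z=(x_n,x_{n+1}/\lambda)$. By (4.1),

$$
\Gamma z=\bigl(S(x_{n-1}-\lambda^{-2}x_{n+1}),\ \lambda^{-1}S(x_{n+2}-\lambda^2x_n)\bigr).
$$

Consequently,

$$
\langle z,\Gamma z\rangle=\lambda^{-2}(a_n\delta_n-a_{n+1}\delta_{n+1})\ge\lambda^{-2}(1-\lambda^2)a_n\delta_n .
$$

By diagonalization, every self-adjoint matrix satisfies $\langle z,\Gamma z\rangle\le K\|\Gamma z\|^2$. One constant serves for all $n$, because only finitely many matrices $\Gamma$ occur. Thus (4.5) gives $\delta_n\le K\eta_n$, that is,

$$
\delta_n\le\frac{K(1+\delta_{n-1})}{1+K}\,\delta_{n-1}.
$$

Since $\delta_n\to0$, both $\delta_n$ and $\eta_n$ decay geometrically.

It follows that $a_n/\lambda^{2n}$ has a positive limit. By (4.5), the vectors $x_n/\lambda^n$ converge geometrically along the even and along the odd integers. Let $v_n=v_{n+2}$ denote the limits. They are nonzero, since $a_n/\lambda^{2n}$ does not tend to zero. Passing to the limit in (4.1), we obtain

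$$
Av_i+\psi_i(v_i)=(\lambda+1/\lambda)Sv_{i+1}. \tag{4.6}
$$

Hence $\lambda\in\Lambda$, and $\lambda^iv_i$ satisfies (4.1). By (3.7) and homogeneity, $\psi_i(x_i)=\lambda^i\psi_i(v_i)+\psi_i'(x_i')$ for large $i$, with admissible maps $\psi'_i=\psi'_{i+2}$. Subtraction gives (4.1) for $x'$.

Finally, suppose that $\psi_0=\psi_1$ and that $S$ is positive semidefinite. Subtract the two equations (4.6), and take the inner product with $v_0-v_1$. By (4.2), the left-hand side is at least $\kappa\|v_0-v_1\|^2$, while the right-hand side is nonpositive. Thus $v_0=v_1$, and so $\psi_0'=\psi_1'$. □

When Lemma 4.1 is applied repeatedly, the values of $\lambda$ decrease strictly within the finite set $\Lambda$. After finitely many steps, the remainder is therefore eventually zero. We arrive at the first main result.

**Proposition 4.2.** *Assume (2.2) and (2.3).*

*(i) The optimality equation has a solution with $g=g^*$ such that, for some $N$ and some $J\ge0$,*

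$$
h(i,\cdot)-h(0,\cdot)=i\sigma+\tau+\sum_{j=1}^J\rho_j^{\,i}\,v_{j,i},\qquad i\ge N. \tag{4.7}
$$

*Here $1>\rho_1>\dots>\rho_J>0$, and the vectors $v_{j,i}$ depend on $i$ only through its parity.*

*(ii) There is a stationary policy, optimal among all policies, with $u(i+2,e)=u(i,e)$ for all large $i$ and all $e$. If $D$ is positive semidefinite for $\langle\cdot,\cdot\rangle$, in particular if $D$ is diagonal, then $v_{j,i}$ does not depend on $i$, and $u(i+1,e)=u(i,e)$ for large $i$.*

*(iii) If the data are rational, then $g^*$ is algebraic. There is an algorithm that computes exactly $g^*$, a solution of the form (4.7), and an optimal policy.*

*Proof.* Part (i) follows from Lemmas 3.1–3.3 and the preceding paragraph. If $\lambda_j$ are the successive values of $\lambda$, then $\rho_j=\lambda_j\sqrt{\mu/\nu}$, and $\rho_1$ is at most the number $t<1$ of Lemma 3.3. For each phase and each parity, (4.7) shows that $H_i(e)-k$ eventually has a constant sign or vanishes. Hence $u_H$ satisfies (ii), the case of semidefinite $D$ being covered by the last assertion of Lemma 4.1.

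For (iii), note that the iteration leading to (3.4) computes a rational vector $\sigma$. Enumerate the integers $N\ge\max\{i_0,1\}$ and $J\ge0$, together with the actions $u(p,e)\in\{0,1\}$ for parities $p\in\{0,1\}$. Treat $H_1,\dots,H_{N-1}$, $\tau$, $\rho_j$, and $v_{j,p}$ as unknowns, with $1>\rho_1>\dots>\rho_J>0$. Define $H_i$ for $i\ge N$ by (4.7), and impose the following conditions.

(a) For each $(p,e)$, consider the list
$$N\sigma_e,\quad \tau_e-k,\quad \rho_1^Nv_{1,p}(e),\ \dots,\ \rho_J^Nv_{J,p}(e).$$
Either all entries vanish, or the first nonzero entry has modulus greater than the sum of the later moduli and is positive exactly when $u(p,e)=1$.

(b) We have $R_i=0$ for $i\le N$. For $i>N$ of parity $p$, the coefficients of $i$, $1$, and $\rho_j^i$ in (3.2) vanish when $(H_i(e)-k)^+$ is replaced by $u(p,e)(H_i(e)-k)$.

The domination in (a) persists when $N$ is replaced by any larger number, and this justifies the replacement in (b). Every solution of (a) and (b) therefore satisfies the hypotheses of Lemma 3.1. By part (i), and the linear independence of $i,1,\rho_j^i$ along each parity class, a solution exists for some $N$, $J$, and $u$.

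For each choice, the conditions define a semialgebraic set over $\mathbb Q$. It is decidable whether such a set is empty, and a point with real algebraic coordinates can be computed if it is not (see [19]). The enumeration thus terminates, and it yields $H$, $u_H$, and $g^*=g(H)$. □

*Remark 4.3.* Let there be one phase, with $D=1$. Then (4.6) gives a single ratio $\rho$, the smaller root of $\nu\rho^2-(\nu+\mu+1)\rho+\mu=0$. This is the ratio that appears in formulas (4.9) and (6.6) of [5].

## 5. A Solution That Simulates a Counter Machine

We now drop (2.3). In this section, we construct a stochastic matrix for which a decaying solution of (3.8) carries out an arbitrary computation, with the population size in the role of time. Fix a rational number $\nu=\mu>0$.

**Lemma 5.1** (Minsky [16], Conway [17]). *There exist an integer $m\ge2$, a set $\mathcal H\subseteq\{1,\dots,m\}$, outputs $o(r)\in\{-1,0,1\}$ for $r\in\mathcal H$, and integers $a_r\ge2m$, $b_r\ge2r$ for $r\notin\mathcal H$, with the following property. Given $N_0\ge5$, write $N_j=mt+r$ with $1\le r\le m$. Stop with output $o(r)$ if $r\in\mathcal H$, and otherwise put $N_{j+1}=a_rt+b_r$. For each $o\in\{-1,0,1\}$, there is a computable sequence of starting values for which stopping is undecidable and the only possible output is $o$.*

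*Proof.* There is a fixed two-counter machine whose halting, as a function of the initial counters, is undecidable [16]. Take three copies, with outputs $-1,0,1$. Label their instructions by distinct primes $p_l\ge5$, put $m=6\prod p_l$, and take a prime $p>m$. Encode instruction $l$ with counters $x,y$ after $z$ steps by $N=p_l2^x3^yp^z$.

The residue $r$ of $N$ determines the instruction and which counters are zero. One step multiplies $N$ by a rational number $M_r\ge2$ whose denominator divides both $m$ and $N$, and hence $r$. Put $a_r=M_rm$ and $b_r=M_rr$. Let $\mathcal H$ contain the residues of halting instructions and, with output zero, the residues that encode no configuration. □

Let $\varepsilon>0$ be a small rational number. All $O(\cdot)$ terms in this section refer to $\varepsilon\to0$ and are uniform in $N_0$ and in the time $n$. Put

$$
\theta=\frac{2\nu}{2\nu+1},\quad\theta_\pm=\frac{1\pm\theta}2,\quad\gamma=\frac{2\varepsilon}{\theta_+},\quad
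B=\begin{pmatrix}\gamma&-\varepsilon\\\varepsilon&0\end{pmatrix},\quad
Z=\begin{pmatrix}1/2&0\\0&B\end{pmatrix}.
$$

*The computation as a piecewise linear recursion.* Let $T_{-1}=-1$ and $T_j=T_{j-1}+N_j$. For $n=T_{j-1}+l$ with $1\le l\le N_j$, write $l=mt+q$ with $1\le q\le m$. Let $s_n$ be a vector with $m$ compartments, all zero except compartment $q$, which contains

$$
\bigl(1,\ 2^{\,l-N_j},\ (Z^{a_rt})_{r\notin\mathcal H}\bigr).
$$

If the iteration stops at $N_j$, define $s_n$ for $n=T_j+l$, $l\ge1$, in the same way, but with second entry zero. The dimension $L$ of $s_n$ is fixed, and $\|s_n\|_\infty\le1$ when $\gamma+\varepsilon\le1$. Let $\iota(s)$ and $\xi(s)$ be the sums of the first and of the second entries of all compartments.

Define two linear maps. The map $F_0$ shifts the compartments cyclically and doubles the second entry. In passing from compartment $m$ to compartment $1$, it also multiplies the $r$th matrix by $Z^{a_r}$. The map $F_1$ sends the content $(x,y,(V_r))$ of compartment $q$ to the content $(x,\,2(V_qZ^{b_q})_{11},\,(xI)_r)$ of compartment $1$, where the second entry is read as zero if $q\in\mathcal H$. Then $s_{n+1}=F_1s_n$ if $\xi(s_n)=1$, and $s_{n+1}=F_0s_n$ otherwise.

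Say that $n$ has *mode* 2 if $\xi(s_n)=1$, mode 1 if $\xi(s_n)=1/2$, and mode 0 otherwise. Modes 1 and 2 occur exactly at the times $T_j-1$ and $T_j$. Call a real sequence *readable of size* $O(\varepsilon^a)$ if, in each mode, its $n$th term is a linear form in $s_n$ whose coefficients are rational, independent of $n$ and $N_0$, and $O(\varepsilon^a)$.

The coordinates of $s_{n+1}$ are readable of size $O(1)$. So are those of $s_{n+2}=Fs_n$, where $F$ is $F_0^2$, $F_1F_0$, or $F_0F_1$ in modes 0, 1, 2. The same holds for the sequence $o_n$ that equals the output at $n=T_j$ if the iteration stops at $N_j$, and is zero otherwise.

The modes are recognized by the forms

$$
G_0=\iota,\qquad G_1=8\xi-3\iota,\qquad G_2=4\xi-3\iota .
$$

We have $1\le|G_j(s_n)|\le5$. If $\eta_j=\eta_j(n)$ is the sign of $G_j(s_n)$, the indicators of modes 0, 1, 2 are

$$
\tfrac12(\eta_0-\eta_1),\qquad\tfrac12(\eta_1-\eta_2),\qquad\tfrac12(\eta_0+\eta_2). \tag{5.1}
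$$

In these three modes, $G_1(s_n)^++G_2(s_n)^+$ equals $0$, $1$, and $6$, respectively.

*The offset.* The positive parts just computed will disturb an offset common to all phases. A disturbance is amplified by a factor of order $1/\varepsilon$ at each step. The following sequence cancels each disturbance in advance. Let

$$
\chi_0=-6\gamma,\qquad\chi_1=\gamma(\chi_0-1),\qquad\chi_{l+1}=\gamma\chi_l-\varepsilon^2\chi_{l-1}.
$$

Then $(\chi_{l+1},\varepsilon\chi_l)^\top=B^l(\chi_1,\varepsilon\chi_0)^\top$, so $\chi_l=O(\varepsilon)$ uniformly in $l$. Put $\zeta_n=\chi_{T_j-1-n}$ for $T_{j-1}\le n<T_j$. If the iteration stops at $N_j$, put $\zeta_n=0$ for $n\ge T_j$. For $n\ge0$, define

$$
f_n=\zeta_n-\frac{\zeta_{n-1}+\varepsilon^2\zeta_{n+1}}\gamma,\qquad
z_n=\frac{\theta_-(f_n-\zeta_n)}{15\theta_+}=-\frac{\theta_-(\zeta_{n-1}+\varepsilon^2\zeta_{n+1})}{30\varepsilon}. \tag{5.2}
$$

**Lemma 5.2.** *The sequence $f_n-G_1(s_n)^+-G_2(s_n)^+$ is readable of size $O(\varepsilon)$. In particular, $|z_n|\le7/15$ for small $\varepsilon$.*

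*Proof.* In mode 0, the recursion for $\chi$ gives $f_n=0$. If the iteration stops at $N_j$, then $f_{T_j-1}=1$ and $f_{T_j}=6$. Otherwise let $N_j=mt+r$ and $N=N_{j+1}=a_rt+b_r$. Then

$$
f_{T_j-1}=1-\varepsilon^2\chi_{N-1}/\gamma,\qquad f_{T_j}=6+\chi_N/\gamma .
$$

The vector $(\chi_N,\varepsilon\chi_{N-1})^\top$ is the product of $B^{a_rt}$ and $B^{b_r-1}(\chi_1,\varepsilon\chi_0)^\top$. The second factor is $O(\varepsilon^2)$, because $b_r\ge2$. The first factor is stored in compartment $r$ of $s_{T_j}=F_0s_{T_j-1}$. This proves the first assertion. The second follows from $|f_n-\zeta_n|\le6+O(\varepsilon)$ and $\theta_-<\theta_+$. □

*The phases.* Take two phases called $0$ and $1$, and $12L$ *test phases* $(j,l,\alpha,\beta)$, where $j\in\{0,1,2\}$, $1\le l\le L$, and $\alpha,\beta=\pm1$. Let $\psi(x)_e$ be $0$ in phase $0$, $x_e$ in phase $1$, and $x_e^+$ in the test phases. Let $\varpi^0$ be the probability vector with mass $9/20$ on each of the phases $0$ and $1$, and mass $1/(120L)$ on each test phase.

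**Lemma 5.3.** *There is a positive rational stochastic matrix $P$, with rows as close to $\varpi^0$ as desired and with $P(e,0)=P(e,1)=9/20$, that has the following property. For every $N_0\ge5$, there are rational vectors $w_n$, $n\ge0$, computable from $N_0$ and $n$, such that $|w_n(e)|\le6$ and*

$$
\nu P(w_{n+1}+w_{n-1})-2\nu w_n-\psi(w_n)=\varrho_n\mathbf 1,\qquad n\ge1, \tag{5.3}
$$

*for some numbers $\varrho_n$. Moreover:*

*(a) If the iteration stops with nonzero output, then exactly two of the $\varrho_n$ are nonzero, and they have the sign of the output. Otherwise all $\varrho_n$ vanish.*

*(b) In the test phases, $w_n(e)\ne0$. If the iteration stops, these signs are eventually constant in $n$. If it does not, the sign in some test phase is not eventually periodic.*

*Proof.* Put $\hat s_n=s_n+\varepsilon^2s_{n+2}$. Associate with the phases the linear forms

$$
\Phi_0=\tfrac{2\theta_-}{27}(G_0-G_1-G_2),\qquad\Phi_1=0,\qquad\Phi_{(j,l,\alpha,\beta)}(s)=\alpha G_j(s)+\tfrac14\beta s(l).
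$$

Let $x_n(e)=z_n+\Phi_e(\hat s_n)$, and define $y_n$ by

$$
2\nu y_n+\psi(y_n)=2\nu x_n. \tag{5.4}
$$

Thus $y=x$ in phase $0$, $y=\theta x$ in phase $1$, and $y=\theta_+x-\theta_-|x|$ in the test phases. In a test phase, for small $\varepsilon$,

$$
|x_n(e)-\alpha G_j(s_n)|\le\tfrac7{15}+5\varepsilon^2+\tfrac14(1+\varepsilon^2)<1 .
$$

Hence $x_n(e)$ and $y_n(e)$ have the sign $\alpha\eta_j$, and $y_n(e)=(\theta_+-\theta_-\alpha\eta_j)x_n(e)$. Also $|y_n(e)|\le6$ in every phase. Summation over $\alpha$ and $\beta$ gives

$$
\begin{aligned}
\sum_{\alpha,\beta}\alpha\beta\,y_n(j,l,\alpha,\beta)&=-\theta_-\eta_j\,\hat s_n(l),\\
\sum_{\alpha,\beta}y_n(j,l,\alpha,\beta)&=4\theta_+z_n-4\theta_-\eta_jG_j(\hat s_n).
\end{aligned}\tag{5.5}
$$

In each mode, $s_n=(I+\varepsilon^2F)^{-1}\hat s_n$. By (5.1) and the first identity in (5.5), every readable sequence of size $O(\varepsilon^a)$ is therefore the product of a fixed rational row vector with $y_n$. This row vector is $O(\varepsilon^a)$, is supported on the test phases, and has sum zero. In particular, there are a matrix $W$ and a vector $v$, with rows of this kind and of size $O(1)$, such that

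$$
Wy_n=s_{n+1},\qquad vy_n=o_n .
$$

The second identity in (5.5) and the choice of $\Phi_0$ give

$$
\varpi^0y_n=\theta_+z_n-\frac{\theta_-}{15}\sum_{j=1,2}\frac{1+\eta_j}2\,G_j(\hat s_n).
$$

By Lemma 5.2, the last sum differs from $f_n$ by a readable sequence of size $O(\varepsilon)$. We can therefore change $\varpi^0$ by $O(\varepsilon)$ on the test phases, keeping its sum, to obtain a vector $\varpi$ with

$$
\varpi y_n=\theta_+z_n-\frac{\theta_-}{15}f_n=-\frac{\theta_-}{15}\zeta_n .
$$

Define

$$
P(e,\cdot)=\varpi+2\varepsilon(\Phi_eW+v),\qquad w_n=\varepsilon^ny_n .
$$

The rows of $P$ sum to one and equal $\varpi^0+O(\varepsilon)$. They do not depend on $N_0$, and we fix $\varepsilon$ so small that they are positive. By (5.2),

$$
\frac1{2\varepsilon}P(y_{n-1}+\varepsilon^2y_{n+1})(e)=z_n+\Phi_e(\hat s_n)+o_{n-1}+\varepsilon^2o_{n+1}.
$$

Multiplying by $2\nu\varepsilon^n$ and using (5.4), we obtain (5.3) with $\varrho_n=2\nu\varepsilon^n(o_{n-1}+\varepsilon^2o_{n+1})$. This proves (a).

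If the iteration stops, the mode is eventually 0, so the signs $\alpha\eta_j$ are eventually constant. If it does not, then $w_n(2,1,1,1)>0$ exactly at the times $T_0,T_1,\dots$, whose gaps tend to infinity. This proves (b). □

## 6. Control in a Nonreversible Environment

We now turn Lemma 5.3 into a pest-control problem with

$$
\mu=\nu,\qquad C=0,\qquad D\text{ stochastic},\qquad c_i=i\,d. \tag{6.1}
$$

Under (6.1), the population is exactly the controlled symmetrical process of [5]. The phase takes one step at each migration epoch, counting ineffective emigrations at size zero, and it determines only the damage per individual.

It remains to meet the boundary condition $H_0=0$. Replace phase $0$ by four copies $[\alpha,\beta]$, $\alpha,\beta=\pm1$. Each copy inherits the row of $P$ and the value of $w_n$ that belong to phase $0$. For every phase $e$ of the enlarged set, put

$$
D(e,[\alpha,\beta])=\tfrac9{80}(1+\alpha x_e)(1+\beta x_e'),
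$$

and let the other columns of $D$ be those of $P$. The rows of $D$ sum to one, and $Dw_n$ does not depend on the numbers $x_e,x'_e$. Equation (5.3) remains true with $D$ in place of $P$, where $\psi=0$ on the copies.

For large integers $K_1$ and $K_2\ge K_1+7$, define

$$
(\sigma_e,\tau_e)=\begin{cases}(0,\ k)&\text{in the test phases},\\(2K_2,\ k)&\text{in phase }1,\\((\beta-2)K_2,\ \alpha K_1)&\text{in phase }[\alpha,\beta].\end{cases}
$$

Then $(D\tau)_e=\tfrac9{20}K_1x_e+\tfrac{11}{20}k$ and $(D\sigma)_e=\tfrac9{20}K_2x_e'$. We may therefore choose $x_e$ and $x_e'$ so that

$$
D\tau=-Dw_0,\qquad D\sigma=-2\tau-D(w_0+w_1). \tag{6.2}
$$

Taking first $K_1$ and then $K_2$ large makes all $x_e,x_e'$ as small as we wish, uniformly in $N_0$. In particular, $D$ is positive. Finally, put

$$
d=\sigma^+-Q\sigma,\qquad H_0=0,\qquad H_i=i\sigma+\tau+w_i\quad(i\ge1).
$$

Then $\pi d=\pi\sigma^+>0$. For rational $k$, the data $D$, $d$ and the number $g(H)$ are rational and computable from $N_0$.

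For $i\ge1$, we have $H_i\ge k+1$ in phase $1$, $H_i<0$ on the four copies, and $H_i-k=w_i\ne0$ in the test phases. Hence $(H_i-k\mathbf 1)^+=i\sigma^++\psi(w_i)$. By (6.2), $DH_0=D(\tau+w_0)$, so the formula for $H_i$ may be used in every term of (3.2), even when $i=1$. Using (5.3) and (6.2), we find

$$
R_i=i(d+Q\sigma-\sigma^+)+\nu(D\tau-D\sigma-Dw_1-2\tau)+\varrho_i\mathbf 1=\varrho_i\mathbf 1 . \tag{6.3}
$$

**Lemma 6.1.** *If the iteration stops with nonzero output, then $g^*-g(H)$ is nonzero and has the sign of the output. Otherwise $g^*=g(H)$, and $u_H$ is the only optimal stationary policy.*

*Proof.* Let $O_t(\cdot)$ be the expected time spent in a state, or a set of states, during $[0,t]$. We claim that for each state $x$ there is a constant $K_x$ such that, under every policy,

$$
t\le K_x\bigl(1+O_t(x)+\Delta_t\bigr). \tag{6.4}
$$

The number of entries into a set exceeds the number of exits by at most one, and the total jump rate is at most $2\nu+1$. Therefore $O_t(y)\le K(1+O_t(x))$ whenever $x$ can be reached from $y$ by uncontrolled transitions, with $K$ depending on the path. Since $D$ is positive, this applies to every state $y$ of size zero.

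Size zero is left at rate $\nu$. Hence the expected number $\mathbb E\int_0^tu\,1_{\{X_s>0\}}\,ds$ of effective catastrophes is at most $K(1+O_t(x))$. On the set $\mathcal A=\{(i,1):i\ge1\}$, we have $\Delta\ge1-u$, and so

$$
O_t(\mathcal A)\le\Delta_t+K(1+O_t(x)).
$$

Finally, $\mathcal A$ is entered from every state outside it at rate at least $9\nu/20$. Thus $t-O_t(\mathcal A)\le K(1+O_t(\mathcal A))$, and (6.4) follows.

Since $\mu=\nu$, every policy satisfies $\mathbb EX_t^2\le X_0^2+2\nu t$. The last two terms of (3.3) are therefore $o(t)$. We now use (6.3) and Lemma 5.3(a).

If the output is $1$, then $R\ge0$, and $R>0$ at some state $x$. By (3.3) and (6.4), the average cost of every policy exceeds $g(H)$ by at least a fixed positive amount.

If the output is $-1$, then $R\le0$, and $R<0$ at some state $x$. Under $u_H$, we have $\Delta_t=0$, so $O_t(x)\ge t/K_x-1$. The average cost of $u_H$ is thus less than $g(H)$.

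In the remaining cases, $R\equiv0$, and (3.3) shows that $u_H$ is optimal with cost $g(H)$. Since $H_i(e)\neq k$ at every state, any other stationary policy has $\Delta>0$ at some state $x$. Then $O_t(x)\le K\Delta_t$, and (6.4) shows that $\Delta_t$ grows at least linearly. Such a policy is not optimal. □

Lemmas 5.1 and 6.1, with outputs $1$ and $-1$, reduce the halting problem to the comparison of $g^*$ with $g(H)$. With output $0$, Lemmas 5.3(b) and 6.1 show that the unique optimal stationary policy is eventually constant in $i$ if the iteration stops, and is not eventually periodic otherwise. This establishes the second main result, in which $\bar\varpi$ is $\varpi^0$ with the mass of phase $0$ divided equally among its copies.

**Proposition 6.2.** *There exist a finite set $E$ and a positive probability vector $\bar\varpi$ on $E$ with the following property. Fix any positive rational numbers $\nu$, $k$, and $\delta<1$. Consider the models (6.1) with rational $D$ and $d$ such that $\pi d>0$ and*

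$$
|D(e,f)-\bar\varpi_f|\le\delta\,\bar\varpi_f\qquad(e,f\in E).
$$

*(i) Given such a model and a rational number $g'$, each of the statements $g^*<g'$, $g^*=g'$, and $g^*>g'$ is undecidable.*

*(ii) It is undecidable whether the model has an optimal stationary policy that is eventually periodic in the population size. The same holds with "eventually constant" in place of "eventually periodic". In particular, some of these models have no such policy.*

*Remark 6.3.* If every row of $D$ equals $\bar\varpi$, then successive phases are independent and (2.3) holds. Proposition 4.2 then solves the problem for every rational $d$ with $\pi d>0$. Proposition 6.2 shows that exact solvability fails in every neighbourhood of this matrix.

*Remark 6.4.* Damage of both signs is needed for part (ii). If $d\ge0$ and $d\ne0$, then $\sigma=(I-Q)^{-1}d$ is positive. By Lemmas 3.1 and 3.2, it is then optimal to take $u=1$ at all large sizes, in any environment.

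## 7. Discussion

The linear and geometric terms found in [5] persist in every reversible environment, for equal or unequal migration rates and without monotonicity of the damage, as long as (2.2) holds. The reason is that the tail of the optimality equation is then the stationarity condition of a convex energy. Without reversibility, the same equation can carry out an arbitrary computation, although the controller does nothing but choose the rate of catastrophes. No general method can then compare the minimum cost exactly with a given number.

Reversibility is a sufficient condition, and an individual nonreversible model may still have an explicit solution. We have given no bound on the running time of the algorithm in Proposition 4.2. Proposition 6.2 concerns exact answers rather than approximation, and it uses a large number of phases that change at the migration epochs. We do not know the smallest such number, or whether the problem is undecidable when $D$ is diagonal and only $C$ is nonreversible.
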